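\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}_k}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\post}{\mathbb{P}^{F|y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\mone}{m_{\mathrm{one}}}
\newcommand{\mmix}{m_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}

\title{Mixtures of Sparse Variational Gaussian Processes and the Number of Inducing Points Needed to Recover the Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

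\begin{document}
\maketitle

\begin{abstract}
We study how many inducing points are needed to reproduce a Gaussian process (GP) posterior when these points may be random. The Nystr\"om method is statistically optimal with about as many points as the effective dimension. The Sparse Variational Gaussian Process (SVGP) has the same mean, but can need polynomially more points to be close to the posterior in Kullback--Leibler (KL) divergence. We show that mixing SVGPs over their inducing points overcomes this barrier. For $n$ observations, a Mat\'ern kernel of smoothness $\nu$ in dimension $d$, and $L=\log(n/\eps)$, the number of points per component that is necessary and sufficient for KL divergence $\eps$ has the exact order $(nL)^{d/(2\nu+d)}$ if $\nu>d/2$, and $n^{1-\nu/d}L^{1/2}$ if $\nu<d/2$. A single SVGP needs at least order $\min\{n,(n/\eps)^{d/(2\nu)}\}$. Thus, for $\nu>d/2$, the effective dimension suffices for the whole posterior up to a logarithm, and convergence beyond it is exponential. The upper bound comes from a theorem for arbitrary kernels and data, which turns a decomposition of the kernel ridge regression solution along Nystr\"om subspaces into a mixture of SVGPs. We also obtain an upper bound for GP classification.
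\end{abstract}

\tableofcontents

\section{Introduction}

Gaussian process regression (GPR) and kernel ridge regression (KRR) produce the same predictor from a positive definite kernel \citep{kimeldorf1970}, and GPR surrounds it with a posterior distribution over functions \citep{rasmussen2006}. Both solutions involve all $n$ training inputs. Sparse approximations replace these by $m\ll n$ \emph{inducing points}. The standard ones are the Nystr\"om method for KRR \citep{williams2001} and the Sparse Variational Gaussian Process (SVGP) for GPR \citep{titsias2009}. \citet{wild2021} explained why the two have the same predictor, and showed that the Kullback--Leibler (KL) divergence from the SVGP to the posterior contains the excess empirical risk of the Nystr\"om method.

The basic question about either method is how large $m$ must be, and it has received two different answers. For prediction, about as many points as the \emph{effective dimension} are enough \citep{alaoui2015,rudi2015}. For a Mat\'ern prior of smoothness $\nu$ on $[0,1]^d$, this dimension has order $n^{d/(2\nu+d)}$, which is also the threshold for optimal contraction of variational posteriors \citep{nieman2022,nieman2023}. For recovering the posterior itself, the bounds of \citet{burt2020} place the threshold at $n^{d/(2\nu)}$. This is polynomially larger, and leaves no saving in order when $\nu\le d/2$. \citet[Section 5.2]{wild2021} asked whether Nystr\"om theory could give better KL bounds. For a single SVGP, however, the gap is real.

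This work shows that much of the gap, and all of it up to logarithms when $\nu\ge d/2$, is caused by committing to one set of inducing points. We keep the variational family of \citet{titsias2009} and pass to its convex hull. A draw from such a \emph{mixture of SVGPs} is still a prior draw conditioned on $m$ function values, but the locations of these values change from draw to draw. Random inducing points have been proposed on empirical grounds \citep{rossi2021,uhrenholt2021}, and averages of Nystr\"om approximations go back to \citet{kumar2009}. To our knowledge, it was not known that randomization can reduce the order of $m$ needed to approximate the posterior.

We first prove an upper bound for every kernel and every data set (Section~\ref{sec:upper}). Write the KRR solution as a sum of pieces, each lying in the Nystr\"om subspace of a common base set and a few further points. A mixture then reproduces the posterior with a budget governed by the effective dimension and the sum of the norms of the pieces. The accuracy $\eps$ enters only through a logarithm. In particular, for residuals of the size of the noise, about the geometric mean of $n$ and the effective dimension always suffices. We complement this with a lower bound for all mixtures (Section~\ref{sec:lower}).

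For Mat\'ern kernels with $\nu\ne d/2$ the two bounds match, including their logarithmic factors (Section~\ref{sec:matern}). With $L=\log(n/\eps)$, the number of inducing points needed for KL divergence $\eps$ has the following order.
\[
\begin{array}{l|c|c}
 & \text{single SVGP (lower bound)} & \text{mixture of SVGPs (exact order)}\\ \hline
\nu>d/2 & \min\{n,(n/\eps)^{d/(2\nu)}\} & (nL)^{d/(2\nu+d)}\\
\nu<d/2 & n & n^{1-\nu/d}L^{1/2}
\end{array}
\]
At $\nu=d/2$ the order is $(nL)^{1/2}$ up to a factor $\log n$. The upper bound for $\nu>d/2$ extends, for the expected number of points, to smooth non-Gaussian likelihoods (Section~\ref{sec:likelihood}).

These results determine what inducing points can represent. Our mixtures are explicit, but they are built from exact posterior quantities, and we do not claim a faster training algorithm.

Section~\ref{sec:background} reviews the approximations and defines their mixtures. Section~\ref{sec:general} treats arbitrary kernels, Section~\ref{sec:sharp} treats Mat\'ern kernels, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

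\subsection{Notation}

Let $k$ be a measurable positive definite kernel on a measurable space $\X$, and $\Hk$ its reproducing kernel Hilbert space (RKHS). We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the RKHS inner product and norm, and $|\cdot|$ for Euclidean norm or cardinality. For finite collections of points $X$ and $Z$, the vector $f_X$ lists the values of $f$ on $X$, the matrix $k_{XZ}$ lists those of $k$ on $X\times Z$, and $k_Z(x):=(k(z,x))_{z\in Z}$. The total variation distance is $\TV$, and $\bar\Phi(t)$ is the probability that a standard Gaussian exceeds $t$. We put $t_+:=\max\{t,0\}$, and write $[t]_b$ for the point of $[-b,b]$ nearest to $t$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Regression and its Sparse Approximations}\label{sec:background}

We recall the exact solutions in Section~\ref{sec:exact} and their approximations in Section~\ref{sec:sparse}. Section~\ref{sec:mixtures} introduces the quantity that we study.

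\subsection{KRR and GPR}\label{sec:exact}

Let $X=(x_1,\dots,x_n)\in\X^n$, $y\in\R^n$, $\sigma^2>0$ and $K:=k_{XX}$. The KRR solution minimizes $|y-f_X|^2+\sigma^2\|f\|^2$ over $\Hk$. It is
\[
\hat f=\sum_{i=1}^n\alpha_ik(\cdot,x_i),\qquad \alpha:=(K+\sigma^2I)^{-1}y=\sigma^{-2}(y-\hat f_X).
\]
In GPR, the prior $\P$ is the law of $F\sim GP(0,k)$, and $y\mid F\sim\mathcal N(F_X,\sigma^2I)$. The posterior is $\post=GP(\hat f,\bar k)$, where $\bar k(x,x')=k(x,x')-k_X(x)^\top(K+\sigma^2I)^{-1}k_X(x')$. The effective dimension at level $\lambda>0$ is
\[
\deff(\lambda):=\tr\big(K(K+\lambda I)^{-1}\big).
\]
It satisfies $\deff(\lambda)\le\deff(\lambda/t)\le t\,\deff(\lambda)$ for $t\ge1$.

\subsection{The Nystr\"om and SVGP Approximations}\label{sec:sparse}

For a finite set $Z\subset\X$, let $M(Z):=\operatorname{span}\{k(\cdot,z):z\in Z\}$, and let $P_Z$ be the orthogonal projection onto $M(Z)$. The Nystr\"om method minimizes the KRR objective over $M(Z)$. Its kernel is $q(x,x'):=\langle P_Zk(\cdot,x),P_Zk(\cdot,x')\rangle$, and its residual matrix is $R_Z:=K-q_{XX}$.

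An SVGP has a parameter $\theta=(Z,\mu,\Sigma)$, with $k_{ZZ}$ invertible and $\Sigma\succ0$. It is the law $\Q^\theta$ obtained by drawing $F_Z\sim\mathcal N(\mu,\Sigma)$ and then drawing the rest of $F$ from the prior conditional $\P(\cdot\mid F_Z)$. Its mean is $k_Z(\cdot)^\top k_{ZZ}^{-1}\mu$, and its covariance is
\[
k(x,x')-q(x,x')+k_Z(x)^\top k_{ZZ}^{-1}\Sigma k_{ZZ}^{-1}k_Z(x').
\]
Maximizing the Evidence Lower Bound (ELBO) over $\theta$ amounts to minimizing $\KL(\Q^\theta\,\|\,\post)$, a divergence between laws of whole functions \citep{matthews2016}. For fixed $Z$, the optimal mean is the Nystr\"om solution \citep{wild2021}.

We call a law \emph{$Z$-sparse} if it has a density with respect to $\P$ that depends only on $F_Z$. Under such a law, $F$ given $F_Z$ follows $\P(\cdot\mid F_Z)$. Every $\Q^\theta$ is $Z$-sparse.

\subsection{Mixtures of SVGPs}\label{sec:mixtures}

A \emph{mixture of SVGPs} is a law $\Q=\int\Q^\theta\,d\pi(\theta)$, where $\pi$ is a probability measure on the parameters. It has \emph{size} at most $m$ if $|Z|\le m$ for $\pi$-almost every $\theta$. Define
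\begin{align*}
\mone(\eps)&:=\min\{m:\ \KL(\Q^\theta\,\|\,\post)\le\eps\text{ for some $\theta$ with }|Z|\le m\},\\
\mmix(\eps)&:=\min\{m:\ \KL(\Q\,\|\,\post)\le\eps\text{ for some mixture $\Q$ of size at most }m\}.
\end{align*}
In both cases the inducing points may depend on $y$ and lie anywhere in $\X$. Clearly $\mmix(\eps)\le\mone(\eps)\le n$.

Two familiar facts might suggest that these numbers are equal. For fixed $Z$, the best $Z$-sparse law is already Gaussian \citep{titsias2009}, so mixing over $(\mu,\Sigma)$ alone gains nothing. Also, the average ELBO of the components never exceeds the best ELBO. However, when the terms are finite,
\[
\KL(\Q\,\|\,\post)=\int\KL(\Q^\theta\,\|\,\post)\,d\pi(\theta)-\int\KL(\Q^\theta\,\|\,\Q)\,d\pi(\theta).
\]
The last term is the mutual information between $\theta$ and $F$, which the average ELBO ignores. We will see that it can cancel the first term almost exactly.

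\section{Connections between Mixtures of SVGPs and the Nystr\"om Method}\label{sec:general}

This section treats arbitrary kernels and data. Section~\ref{sec:selection} describes how the inducing points are drawn. Sections~\ref{sec:upper} and~\ref{sec:lower} bound their number from above and below.

\subsection{Random Selection of Inducing Points}\label{sec:selection}

We use the auxiliary variable expansion of \citet{edwards1988}, which \citet{maclaurin2014} applied to the subsampling of data in Markov chain Monte Carlo. Applied to a law on functions, it selects inducing points.

\begin{lemma}\label{lem:selection}
Let $B$ and $S_1,\dots,S_N$ be finite subsets of $\X$. Let $\Q$ have a density proportional to $\exp(\phi_0+\sum_{a=1}^N\phi_a)$ with respect to $\P$. Suppose that $\phi_0$ and $b_1,\dots,b_N$ are functions of $F_B$, and that for $a\ge1$ the term $\phi_a$ is a function of $F_{B\cup S_a}$ with $|\phi_a|\le b_a$. Draw $F\sim\Q$. Given $F$, put each $a\in\{1,\dots,N\}$ in a set $A$, independently, with probability
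\[
1-e^{-\phi_a-b_a}\le 2b_a .
\]
Then the law of $F$ given $A$ is $Z$-sparse for $Z:=B\cup\bigcup_{a\in A}S_a$.
\end{lemma}

\begin{proof}
With respect to $\P$ and the counting measure, the joint density of $(F,A)$ is proportional to
\[
e^{\phi_0+\sum_a\phi_a}\prod_{a\in A}(1-e^{-\phi_a-b_a})\prod_{a\notin A}e^{-\phi_a-b_a}
=e^{\phi_0-\sum_ab_a}\prod_{a\in A}(e^{\phi_a+b_a}-1).
\]
For fixed $A$, the right side depends only on $F_Z$.
\end{proof}

A single SVGP must either pay for the points in $S_a$ or give up the term $\phi_a$. A mixture keeps the term exactly, and pays with a probability proportional to its size.

\subsection{An Upper Bound from Decompositions of the KRR Solution}\label{sec:upper}

The terms of a Gaussian log-likelihood are unbounded, and must be clipped before Lemma~\ref{lem:selection} applies. It is not enough that clipping be rare under the posterior, since many correlated terms may be clipped together and inflate the density. We prevent this by adding points to $B$ that remove the strong correlations. This leads to the following result, proved in Appendix~\ref{app:upper}.

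\begin{theorem}\label{thm:upper}
Let $k$, $X$, $y$ and $\sigma^2>0$ be arbitrary. Let $Z_0,S_1,\dots,S_N\subset\X$ be finite sets with $|S_a|\le s$ for some $s\ge1$. Suppose that the KRR solution can be written as
\[
\hat f=h_0+\sum_{a=1}^Nh_a,\qquad h_0\in M(Z_0),\quad h_a\in M(Z_0\cup S_a).
\]
Let $\eps\in(0,1]$ and $L:=1+\log((n+N)/\eps)$. Then, for a universal constant $C$,
\begin{equation}\label{eq:upper}
\mmix(\eps)\le|Z_0|+Cs\Big(L+\deff(\sigma^2/L)+\sum_{a=1}^N\min\{1,\sqrt L\,\|h_a\|\}\Big).
\end{equation}
\end{theorem}

The effective dimension in \eqref{eq:upper} pays for the posterior covariance, whatever the kernel. The sum pays for the posterior mean. A single SVGP with divergence $\eps$ needs \emph{one} Nystr\"om subspace within RKHS distance $\sqrt{2\eps}$ of $\hat f$. A mixture may split $\hat f$ among many subspaces, and uses each of them only rarely.

The proof also gives a sampler, whose output is within $\eps$ of $\post$ in total variation. Draw $F_B$ from the posterior, and mark each index $a$ with probability $1-e^{-2b_a}$. Extend the posterior draw to the marked sets $S_a$, and keep a marked index with probability $(1-e^{-\phi_a-b_a})/(1-e^{-2b_a})$. Finally, forget all values outside the resulting set $Z$, and complete the function from $\P(\cdot\mid F_Z)$. With probability at least $1-\eps$, the number of posterior values consulted obeys the bound \eqref{eq:upper}. In the pathwise form of \citet{wilson2020}, the output is a prior draw plus an element of $M(Z)$.

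The simplest decomposition has one piece for each observation.

\begin{corollary}\label{cor:any}
Let $k$, $X$, $y$ and $\sigma^2>0$ be arbitrary. Let $\eps\in(0,1]$, $L:=1+\log(2n/\eps)$ and $D:=\deff(\sigma^2/L)\le L\,\deff(\sigma^2)$. Then, for a universal constant $C$,
\[
\mmix(\eps)\le C\big(L+D+\sqrt D\,|y-\hat f_X|/\sigma\big).
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:subsets}(a) gives $Z_0$ with $|Z_0|\le2D$ and $\tr R_{Z_0}\le2\sigma^2D/L$. Apply Theorem~\ref{thm:upper} with $h_0=P_{Z_0}\hat f$, $S_i=\{x_i\}$ and $h_i=\alpha_i(I-P_{Z_0})k(\cdot,x_i)$. By the Cauchy--Schwarz inequality, $\sqrt L\sum_i\|h_i\|\le|\alpha|(L\tr R_{Z_0})^{1/2}\le\sigma|\alpha|\sqrt{2D}$.
\end{proof}

For data from the model, $\E|y-\hat f_X|^2\le n\sigma^2$. Up to logarithms, $1+\sqrt{n\,\deff(\sigma^2)}$ points then suffice for every kernel.

\subsection{Lower Bounds for the Number of Inducing Points}\label{sec:lower}

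If an RKHS function vanishes on $Z$, then an SVGP retains the prior in the direction of that function. A mixture in which this happens too often has heavier tails than the posterior. The next result quantifies this obstruction. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $k$, $X$, $y$ and $\sigma^2>0$ be arbitrary. Let $\psi_1,\dots,\psi_N\in\Hk$ have unit norm, and let the sets $\{\psi_a\ne0\}$ be disjoint. Suppose that $|(\psi_a)_X|\le\sigma$ for all $a$, and that $\|\sum_aw_a\psi_a\|^2\le\Gamma|w|^2$ for all $w\in\R^N$. Put
\[
t_a:=\langle\psi_a,\hat f\rangle,\qquad \tau_a^2:=(\psi_a)_X^\top(K+\sigma^2I)^{-1}(\psi_a)_X .
\]
\begin{enumerate}
\item[(a)] If $\Q=\int\Q^\theta d\pi(\theta)$ satisfies $\KL(\Q\,\|\,\post)\le\eps$, then for every $\rho>0$,
\[
\int|Z|\,d\pi(\theta)\ge\sum_{a=1}^N\big(1-e^{-\rho|t_a|-\rho^2\tau_a^2/2}\big)-\frac{\sqrt{\Gamma N\eps}}{\bar\Phi(\rho)} .
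\]
\item[(b)] If $\KL(\Q^\theta\,\|\,\post)\le\eps$, then $\sum_{a:\,(\psi_a)_Z=0}t_a^2\le4\Gamma\eps$.
\end{enumerate}
\end{theorem}

For example, let $\X$ consist of the $n$ inputs, and take $\sigma=1$, $y_i=\pm1$ and $K=(D_0/n)I$ with $1\le D_0\le n/\log n$. Let $\psi_i$ be the normalized indicator of $x_i$, so that $\Gamma=1$ and $|t_i|\asymp\sqrt{D_0/n}$. With $\eps=n^{-2}$ and $\rho^2=\frac12\log n$, Theorem~\ref{thm:lower} gives $\mmix(\eps)\ge c\sqrt{nD_0\log n}$ and $\mone(\eps)=n$ for large $n$. Hence Corollary~\ref{cor:any} cannot be improved in general.

\section{Sharp Results for Mat\'ern Kernels}\label{sec:sharp}

We now determine the order of $\mmix(\eps)$ for kernels of finite smoothness.

For a single SVGP whose inducing points do not depend on $y$, \citet[Lemma 4]{burt2020} showed that the expected divergence under the model lies between $\tr R_Z/(2\sigma^2)$ and $\tr R_Z/\sigma^2$. For Mat\'ern kernels, well-spread inputs and $m\le cn$, the smallest trace has order $nm^{-2\nu/d}$. Later work tightens the variational bound by modifying the prior conditional \citep{titsias2025}; see also \citet{preprint2026} on approximation by SVGPs. \citet{nieman2022,nieman2023} showed that order $n^{d/(2\nu+d)}$ spectral inducing variables give the optimal contraction rate, a property that does not require closeness to the posterior.

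Section~\ref{sec:matern} gives our result for regression, and Section~\ref{sec:likelihood} treats other likelihoods.

\subsection{The Exact Order for Regression}\label{sec:matern}

\begin{assumption}\label{ass}
Let $\X=\R^d$, $x_1,\dots,x_n\in[0,1]^d$, $\nu>0$ and $\Lambda\ge1$.
\begin{enumerate}
\item[(a)] $k(x,x')=\int e^{\mathrm{i}\omega^\top(x-x')}S(\omega)\,d\omega$, where $\Lambda^{-1}\le S(\omega)(1+|\omega|^2)^{\nu+d/2}\le\Lambda$.
\item[(b)] For every $h\ge n^{-1/d}$, at most $\Lambda n^2h^d$ pairs $(i,j)$ satisfy $|x_i-x_j|_\infty\le h$.
\item[(c)] $y\sim\mathcal N((f_0)_X,\sigma^2I)$ for a function $f_0$ with $|(f_0)_X-\E\hat f_X|^2\le\Lambda n^{d/(2\nu+d)}$.
\end{enumerate}
\end{assumption}

Part (a) covers all Mat\'ern kernels. It makes $\Hk$ norm-equivalent to the Sobolev space $H^{\nu+d/2}(\R^d)$ \citep[Chapter 10]{wendland2005}. Part (b) holds for inputs separated by $cn^{-1/d}$. It also holds with probability tending to one for independent inputs with a bounded density. Indeed, the pair count then has mean $O(n^2h^d)$ and variance $O(n^3h^{2d})$, and only $O(\log n)$ dyadic values of $h$ need to be checked.

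Part (c) says that the bias of KRR is at most of the minimax order for smoothness $\nu$. The squared bias is at most $\min_g\{|(f_0-g)_X|^2+\sigma^2\|g\|^2\}$. Hence (c) holds for $f_0\in\Hk$, and for $f_0\in C^\nu\cap H^\nu$ by \citet[Lemma 4]{vaart2011}. If $f_0$ is drawn from the prior, the expected squared bias is at most $\sigma^2\deff(\sigma^2)$. By \eqref{eq:deff} below, (c) then holds with probability as close to one as desired when $\Lambda$ is large.

The following is our main result. The proof is in Appendix~\ref{app:matern}.

\begin{theorem}\label{thm:matern}
Let Assumption~\ref{ass} hold, and let $\delta\in(0,1)$. Let $\eps\in(0,1]$ be such that $L:=\log(n/\eps)\le\min\{n^{2\nu/d},n^{d/(2\nu)}\}$, and put
\[
m_*:=\begin{cases}(nL)^{d/(2\nu+d)}&\text{if }\nu\ge d/2,\\ n^{1-\nu/d}L^{1/2}&\text{if }\nu<d/2.\end{cases}
\]
There are constants $c,C,n_0$, depending only on $(\nu,d,\sigma,\Lambda,\delta)$, such that for $n\ge n_0$ the following hold with probability at least $1-\delta$.
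\begin{enumerate}
\item[(a)] $\mmix(\eps)\le Cm_*$ if $\nu\ne d/2$, and $\mmix(\eps)\le Cm_*\log n$ if $\nu=d/2$.
\item[(b)] $\mmix(\eps)\ge cm_*$.
\item[(c)] $\mone(\eps)\ge c\min\{n,(n/\eps)^{d/(2\nu)}\}$.
\end{enumerate}
\end{theorem}

Part (c) has the order suggested by \citet{burt2020}. We include it so that the comparison covers inducing points trained on $y$. For the Mat\'ern-$3/2$ kernel and fixed $\eps$, mixing lowers the exponent of $n$ from $2/3$ to $2/5$ in dimension two, and from $1$ to $1/2$ in dimension three.

For $\nu>d/2$, the theorem can also be read as a convergence rate. When $m$ lies between $C(n\log n)^{d/(2\nu+d)}$ and $cn^{d/(2\nu)}$, the best mixture of size $m$ has divergence
\[
\exp\big(-\Theta(m^{1+2\nu/d}/n)\big).
\]
Throughout this range, every single SVGP has divergence greater than one.

The change at $\nu=d/2$ has a simple origin. We decompose $\hat f$ over dyadic cubes. For evenly spread inputs, a cube of side $h$ holds about $nh^d$ coefficients $\alpha_i$, whose signs largely cancel, so its piece has norm about $h^\nu\sqrt{nh^d}$. The $h^{-d}$ cubes together cost $\sqrt{nL}\,h^{\nu-d/2}$ points. The coarsest scale dominates if $\nu>d/2$, and the finest if $\nu<d/2$.

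\subsection{Non-Gaussian Likelihoods}\label{sec:likelihood}

Lemma~\ref{lem:selection} does not need conjugacy. For data from the model, it gives the following result, proved in Appendix~\ref{app:likelihood}. The conditions hold for logistic and probit classification.

\begin{theorem}\label{thm:likelihood}
Let Assumption~\ref{ass}(a) hold with $\nu>d/2$, and let $x_1,\dots,x_n\in[0,1]^d$ be arbitrary, with $n\ge3$. Let $F\sim\P$ and, given $F$, let $y_i\sim p(\cdot\mid F(x_i))$ independently. Suppose that each $\ell_v(t):=\log p(v\mid t)$ is bounded above and twice differentiable, with $|\ell_v''|\le\Lambda$. Suppose also that $\ell_v'(t)$ has mean zero and variance at most $\Lambda$ when $v\sim p(\cdot\mid t)$. Let $\delta$, $\eps$ and $L$ be as in Theorem~\ref{thm:matern}. Then, with probability at least $1-\delta$, there is a mixture $\Q=\int\Q^\theta d\pi(\theta)$ with
\[
\KL(\Q\,\|\,\post)\le\eps,\qquad\int|Z|\,d\pi(\theta)\le C(nL)^{d/(2\nu+d)},
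\]
where $\post$ is the posterior in this model and $C$ depends only on $(\nu,d,\Lambda,\delta)$.
\end{theorem}

\section{Conclusions}\label{sec:conclusion}

The connection between the SVGP and the Nystr\"om method extends to mixtures, with one subspace replaced by a decomposition along many. For Mat\'ern kernels with $\nu\ge d/2$, this brings the number of inducing points needed for the whole posterior down to the effective dimension, up to logarithms. For rougher kernels a larger, but still sublinear, number is necessary and sufficient. Two questions remain open. One is the factor $\log n$ at $\nu=d/2$. The other is whether such mixtures can be trained with sparse computations alone, for example by alternating between $F$ and $A$ in Lemma~\ref{lem:selection}.

\appendix

\section{Auxiliary Results}

The first lemma collects known facts on subset selection, with proofs for completeness. Part (a) is a standard identity for determinantal sampling \citep[see, e.g.,][]{derezinski2020}. Part (b) uses the barrier method of \citet{batson2012}, which \citet{boutsidis2014} applied to column selection.

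\begin{lemma}\label{lem:subsets}
Let $\lambda>0$.
\begin{enumerate}
\item[(a)] Every finite $Z\subset\X$ satisfies $|Z|+\tr R_Z/\lambda\ge\deff(\lambda)$. Some $Z\subset X$ satisfies $|Z|+\tr R_Z/\lambda\le2\deff(\lambda)$.
\item[(b)] For $v_1,\dots,v_N\in\Hk$, there is a set $J$ of at most $\lceil2\sum_a\|v_a\|^2/\lambda\rceil$ indices such that $\sum_{a=1}^N\langle v_a,g\rangle^2\le\lambda\|g\|^2$ whenever $g$ is orthogonal to all $v_a$ with $a\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $K-R_Z$ has rank at most $|Z|$, the $(|Z|+j)$-th largest eigenvalue of $K$ is at most the $j$-th largest of $R_Z$. This gives the first claim. For the second, draw $J\subset\{1,\dots,n\}$ with probability $\lambda^{-|J|}\det K_{JJ}/\det(I+K/\lambda)$, and let $Z=\{x_i:i\in J\}$. Differentiating the normalizing constant in $\lambda$ gives $\E|J|=\deff(\lambda)$. The Schur complement formula gives $\det K_{JJ}\,\tr R_Z=\sum_{i\notin J}\det K_{J\cup\{i\},J\cup\{i\}}$. Summing over $J$ yields $\E\tr R_Z=\lambda\E|J|$, so some $J$ has the required property.

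(b) By scaling, take $\lambda=1$. We may assume $T:=\sum_a\|v_a\|^2>0$. Consider the quadratic forms
\[
\mathcal C(g):=\sum_a\langle v_a,g\rangle^2,\qquad\mathcal A_j(g):=\|g\|^2-\frac j{2T}\,\mathcal C(g).
\]
Starting from $E_0=\operatorname{span}\{v_1,\dots,v_N\}$, we choose one index $a$ at each step and set $E_{j+1}=E_j\cap v_a^\perp$. We maintain that $\mathcal A_j$ is positive definite on $E_j$, and that the eigenvalues $\mu_l$ of $\mathcal C$ relative to $\mathcal A_j$ on $E_j$ sum to at most $T$. This holds for $j=0$.

If $\mathcal C$ vanishes on $E_j$, we stop. Otherwise, since $\mu_l\le T$, the form $\mathcal A_{j+1}$ is positive definite on $E_j$. The eigenvalues relative to it are $\mu_l'=\mu_l/(1-\mu_l/(2T))$, so that
\[
\sum_l\mu_l'\le2T,\qquad\sum_l\mu_l'\le T+\frac1{2T}\sum_l(\mu_l')^2 .
\]
Let $w_a\in E_j$ represent $\langle v_a,\cdot\rangle$ in the inner product of $\mathcal A_{j+1}$. If $w_a\ne0$, restricting to $E_j\cap v_a^\perp$ lowers the sum of the eigenvalues by $\mathcal C(w_a)/\mathcal A_{j+1}(w_a)$. Summed over $a$, the numerators give $\sum_l(\mu_l')^2$ and the denominators give $\sum_l\mu_l'$. Hence some $a$ lowers the sum by at least $\sum_l(\mu_l')^2/(2T)$, which completes the step. After $\lceil2T\rceil$ steps, positivity of $\mathcal A_j$ gives $\mathcal C(g)\le\|g\|^2$ on $E_j$. The component of $g$ orthogonal to $E_0$ does not affect $\mathcal C(g)$.
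\end{proof}

The second lemma controls the effect of clipping. It uses two inequalities for a standard Gaussian measure $\gamma$ on a Euclidean space and a law $\Q\propto e^W\gamma$. The logarithmic Sobolev inequality of \citet{gross1975} states that $2\KL(\Q\,\|\,\gamma)\le\int|\nabla W|^2d\Q$. The transport inequality of \citet{talagrand1996} provides a coupling of $\Q$ and $\gamma$ with mean squared distance at most $2\KL(\Q\,\|\,\gamma)$.

\begin{lemma}\label{lem:tilt}
Let $W$ be locally Lipschitz with $|\nabla W|\le G$ almost everywhere, where $G$ is $\frac12$-Lipschitz. Then $\Q\propto e^W\gamma$ is well defined, has finite moments, and satisfies $\KL(\Q\,\|\,\gamma)\le2\int G^2d\gamma$.
\end{lemma}

\begin{proof}
We have $|W(x)-W(0)|\le G(0)|x|+|x|^2/4$. Thus $\Q$ is well defined with finite moments, and $H:=\KL(\Q\,\|\,\gamma)$ is finite. The two inequalities give
$\sqrt{2H}\le\|G\|_{L^2(\Q)}\le\|G\|_{L^2(\gamma)}+\frac12\sqrt{2H}$.
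\end{proof}

We combine this with the following bound for a centered Gaussian variable $Y$ of variance at most $v$, valid for $\rho\ge0$:
\begin{equation}\label{eq:tail}
\E\big(|Y|-\rho\sqrt v\big)_+^2\le\frac{2v}{\sqrt{2\pi}}\int_0^\infty t^2e^{-(t+\rho)^2/2}dt\le ve^{-\rho^2/2}.
\end{equation}

The last lemma replaces sparse laws by mixtures of Gaussian ones.

\begin{lemma}\label{lem:gaussian}
Let $d\post/d\P=e^{\ell(F_X)}$, where $\ell$ is continuous and grows at most quadratically. Let $\Q=\sum_Aw_A\Q_A$ be a finite mixture in which $\Q_A$ is $Z_A$-sparse, and suppose $\KL(\Q\,\|\,\P)<\infty$. For every $\eta>0$, there is a mixture of SVGPs that chooses $A$ with probability $w_A$, takes its inducing points from $Z_A$, and has divergence from $\post$ at most $\KL(\Q\,\|\,\post)+\eta$.
\end{lemma}

\begin{proof}
Remove redundant points so that $k_{ZZ}$ is invertible for each $Z=Z_A$. Draw $A$, then $F\sim\Q_A$, and an independent $F'\sim\P$. For $t\in(0,1)$, let $\Q_t$ be the law of $\sqrt{1-t}\,F+\sqrt t\,F'$. Given $A$ and $F_Z$, this process is the SVGP with parameter $(Z,\sqrt{1-t}\,F_Z,tk_{ZZ})$. The operation $\Q\mapsto\Q_t$ is a Markov kernel that preserves $\P$, so $\KL(\Q_t\,\|\,\P)\le\KL(\Q\,\|\,\P)$. Finiteness of the latter gives $\E_\Q|F_X|^2<\infty$, and hence $\E_{\Q_t}\ell\to\E_\Q\ell$ as $t\to0$. It remains to use $\KL(\Q_t\,\|\,\post)=\KL(\Q_t\,\|\,\P)-\E_{\Q_t}\ell$.
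\end{proof}

\section{Proofs}

In the regression proofs we take $\sigma=1$. This is achieved by dividing $k$ by $\sigma^2$, and $y$ and all functions by $\sigma$, which preserves RKHS norms and KL divergences.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put
\[
\eta:=\eps/11,\qquad\rho^2:=2\log\big((n+N)/\eta^2\big),\qquad\lambda:=1/(256L),\qquad D:=\deff(\lambda).
\]
Then $1\le\rho^2\le10L$ and $\deff(1)\le D\le256\,\deff(1/L)$. Let $\beta_a:=\|h_a\|$. Whenever $\sqrt L\beta_a\ge1$, add $S_a$ to $Z_0$ and $h_a$ to $h_0$; the sum in \eqref{eq:upper} covers this cost. Discard the pieces equal to zero. From now on, $a$ ranges over the remaining pieces, for which $0<\sqrt L\beta_a<1$.

\paragraph{Step 1: the base set.}
Lemma~\ref{lem:subsets}(a) gives $Z_1$ with $|Z_1|\le2D$ and $\tr R_{Z_1}\le2\lambda D$. Apply Lemma~\ref{lem:subsets}(b) at level $\lambda$ to the vectors $(I-P_{Z_1})k(\cdot,x_i)$, selecting at most $4D+1$ inputs. Apply it again at level $1/4$ to the vectors $h_a/\sqrt{\beta_a}$, selecting at most $8\sum_a\beta_a+1$ pieces. Let $B$ consist of $Z_0$, $Z_1$, the selected inputs and the sets $S_a$ of the selected pieces. Its size obeys the bound \eqref{eq:upper}.

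For $g\in\Hk$, put $g^\perp:=(I-P_B)g$ and define the linear functionals
\[
u_i:=(P_Bg)(x_i),\qquad r_i:=g^\perp(x_i),\qquad\xi_a:=\langle h_a,g^\perp\rangle/\beta_a .
\]
Since $g^\perp$ is orthogonal to $M(Z_1)$ and to all selected vectors,
\begin{equation}\label{eq:frames}
|r|^2\le\lambda\|g\|^2,\qquad\sum_a\beta_a\xi_a^2\le\tfrac14\|g\|^2 .
\end{equation}
In particular $(R_B)_{ii}\le\lambda$. Let $\bar k_i:=\bar k(x_i,x_i)=(K(K+I)^{-1})_{ii}\le1$, and set $\kappa_i^2:=(R_B)_{ii}+\lambda\bar k_i$. Then $\kappa_i^2\le2\lambda$ and $|\kappa|^2\le3\lambda D$.

\paragraph{Step 2: the clipped likelihood.}
Let $V:=M(X\cup B\cup\bigcup_aS_a)$. Almost surely, $F$ agrees on these finitely many points with a unique element of $V$, which we write as $\hat f+g$. This element is standard Gaussian in $V$ under $\P$. All densities below depend only on $g$, so divergences can be computed in $V$.

Since $y-\hat f_X=\alpha$ and $\alpha^\top g_X=\langle\hat f,g\rangle$, the log-likelihood is, up to a constant,
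\begin{equation}\label{eq:loglik}
\langle\hat f,g\rangle-\tfrac12|g_X|^2=\phi_0+\sum_a\beta_a\xi_a-\sum_i\big(u_ir_i+\tfrac12r_i^2\big),\qquad\phi_0:=\langle\hat f,P_Bg\rangle-\tfrac12|u|^2 .
\end{equation}
Under $\post$, therefore, $g$ is standard Gaussian for the norm $\|g\|_*^2:=\|g\|^2+|g_X|^2$. The variances of $\xi_a$, $r_i$ and $g(x_i)$ are at most $1$, $\kappa_i^2$ and $\bar k_i$, respectively.

Define $\Q$ as the posterior is defined, but with $\xi_a$ replaced by $[\xi_a]_{2\rho}$ and $r_i$ by $[r_i]_{2\rho\kappa_i}$ on the right side of \eqref{eq:loglik}. The quantities $\phi_0$ and $u$ are functions of $F_B$. Moreover, $\xi_a$ is a function of $F_{B\cup S_a}$, because $(I-P_B)h_a\in M(B\cup S_a)$. Likewise $r_i$ is a function of $F_{B\cup\{x_i\}}$. So $\Q$ has the form required in Lemma~\ref{lem:selection}, with one term for each piece and one for each observation. These terms are bounded in absolute value by
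\begin{equation}\label{eq:bounds}
b_a:=2\rho\beta_a,\qquad b_i':=2\rho\kappa_i|u_i|+2\rho^2\kappa_i^2 .
\end{equation}

\paragraph{Step 3: the effect of clipping.}
Put $o_i:=r_i-[r_i]_{2\rho\kappa_i}$. Then $\Q\propto e^W\post$, where
\[
W=-\sum_a\beta_a\big(\xi_a-[\xi_a]_{2\rho}\big)+g_X^\top o-\tfrac12|o|^2 .
\]
Define nonnegative functions of $g$ by
\[
T_1^2:=\sum_a\beta_a(|\xi_a|-\rho)_+^2,\qquad T_2^2:=\sum_i(|r_i|-\rho\kappa_i)_+^2,\qquad T_3^2:=\sum_i\big(|g(x_i)|-\rho\bar k_i^{1/2}\big)_+^2 .
\]
By \eqref{eq:frames}, their Lipschitz constants for $\|\cdot\|_*$ are at most $\frac12$, $\sqrt\lambda$ and $1$.

At almost every $g$, differentiate $W$ in a direction $g'$ with $\|g'\|_*\le1$, and let $\xi_a'$ and $r_i'$ be the functionals of $g'$. By the Cauchy--Schwarz inequality, \eqref{eq:frames} and $\rho\ge1$, the first sum in $W$ contributes at most
\[
\sum_{a:\,|\xi_a|>2\rho}\beta_a|\xi_a'|\le\tfrac12T_1 .
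\]
With $\mathcal I:=\{i:|r_i|>2\rho\kappa_i\}$, the other terms contribute $(g'_X)^\top o+\sum_{i\in\mathcal I}(g(x_i)-o_i)r_i'$. We have $|o|\le T_2$. For $i\in\mathcal I$ we also have $\rho\bar k_i^{1/2}\le\rho\kappa_i/\sqrt\lambda\le(|r_i|-\rho\kappa_i)/\sqrt\lambda$, so that
\[
\Big(\sum_{i\in\mathcal I}g(x_i)^2\Big)^{1/2}\le T_3+T_2/\sqrt\lambda .
\]
Using $|g'_X|\le1$ and $|r'|\le\sqrt\lambda$, we conclude that the gradient of $W$ for $\|\cdot\|_*$ has norm at most
\[
G:=\tfrac12T_1+3T_2+\sqrt\lambda\,T_3 .
\]
The Lipschitz constant of $G$ is at most $\frac14+4\sqrt\lambda\le\frac12$. By \eqref{eq:tail},
\[
\|G\|_{L^2(\post)}\le e^{-\rho^2/4}\big(\tfrac12\sqrt N+3\sqrt{2\lambda n}+\sqrt{\lambda n}\big)\le\tfrac12e^{-\rho^2/4}\big(\sqrt N+\sqrt n\big).
\]
Lemma~\ref{lem:tilt} shows that $\Q$ is well defined with finite moments, so that $\KL(\Q\,\|\,\P)<\infty$. Together with Pinsker's inequality, it gives
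\begin{equation}\label{eq:close}
\KL(\Q\,\|\,\post)\le(n+N)e^{-\rho^2/2}=\eta^2,\qquad\TV(\Q,\post)\le\eta .
\end{equation}

\paragraph{Step 4: the number of selected points.}
Draw $(F,A)$ as in Lemma~\ref{lem:selection}. Given $F$, the count $|A|$ is a sum of independent Bernoulli variables. By \eqref{eq:bounds} and $\rho^2\lambda\le1$, its mean is at most
\[
2\sum_ab_a+2\sum_ib_i'\le4\rho\sum_a\beta_a+6\rho^2|\kappa|^2+2|u|^2\le4\rho\sum_a\beta_a+18D+2|u|^2 .
\]
The map $g\mapsto u=g_X-r$ is $2$-Lipschitz for $\|\cdot\|_*$, and $\E_{\post}|u|^2\le2\deff(1)+2\tr R_B\le3D$. By Gaussian concentration, $|u|\le\sqrt{3D}+2\rho$ except with $\post$-probability $e^{-\rho^2/2}\le\eta$, and hence except with $\Q$-probability $2\eta$. A sum of independent Bernoulli variables with mean $\mu$ exceeds $2\mu+\log(1/\eta)$ with probability at most $\eta$, by Chernoff's bound. Consequently, the event
\begin{equation}\label{eq:cap}
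|A|\le C\Big(L+D+\sqrt L\sum_a\beta_a\Big)
\end{equation}
has probability at least $1-3\eta\ge\frac12$.

\paragraph{Step 5: conclusion.}
Let $\Q'$ be the law of $F$ given the event \eqref{eq:cap}. By Lemma~\ref{lem:selection}, it is a finite mixture of $Z$-sparse laws with $|Z|\le|B|+s|A|$, which obeys the bound \eqref{eq:upper}. Also $\Q'\le\Q/(1-3\eta)$, so $\KL(\Q'\,\|\,\P)<\infty$. Write $\varphi:=d\Q/d\post$. Since $\varphi\log(1/\varphi)\le1-\varphi$, \eqref{eq:close} gives $\E_\Q(\log\varphi)_+\le\eta^2+\eta\le2\eta$. Therefore
\[
\KL(\Q'\,\|\,\post)=\KL(\Q'\,\|\,\Q)+\E_{\Q'}\log\varphi\le\log\frac1{1-3\eta}+\frac{2\eta}{1-3\eta}\le10\eta .
\]
Lemma~\ref{lem:gaussian} turns $\Q'$ into a mixture of SVGPs with divergence at most $11\eta=\eps$. This proves the theorem.

For the sampler of Section~\ref{sec:upper}, note that selecting $A$ and redrawing $F$ from $\P(\cdot\mid F_Z)$ preserves $\Q$. By \eqref{eq:close}, applying this operation to $\post$ gives a law within $2\eta$ of $\post$ in total variation. Marking and then thinning produces the selection probabilities of Lemma~\ref{lem:selection}. Step 4 also bounds the number of marked indices, since $1-e^{-2b}\le2b$. \qed

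\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\xi_a$ be the image of $\psi_a$ under the isometry $\Hk\to L^2(\P)$ that sends $k(\cdot,x)$ to $F(x)$. Under $\P$ these variables are jointly Gaussian with $F$, with $\E\,\xi_aF(x)=\psi_a(x)$ and $\E\,\xi_a\xi_b=\langle\psi_a,\psi_b\rangle$. They are also defined under $\post$ and $\Q$, which have densities with respect to $\P$. Let $\Pi_a$ and $\Q_a$ be the laws of $\xi_a$ under these two measures.

Gaussian conditioning gives $\Pi_a=\mathcal N(t_a,1-\tau_a^2)$. Since $K\succeq(\psi_a)_X(\psi_a)_X^\top$ and $|(\psi_a)_X|\le1$, we have $\tau_a^2\le\frac12$. The posterior covariance matrix $T$ of $(\xi_a)_a$ thus satisfies $T\preceq\Gamma I\preceq2\Gamma\operatorname{diag}(T)$.

We use the following inequality of \citet[Theorem 1]{chen2015}: if a Gaussian vector has covariance $T\preceq p\operatorname{diag}(T)$, then $\E\prod_aw_a(\xi_a)\le\prod_a(\E\,w_a(\xi_a)^p)^{1/p}$ for all nonnegative measurable $w_a$. Take $p=2\Gamma$ and $w_a=(d\Q_a/d\Pi_a)^{1/p}$, so that the right side equals one. Applying $\E_\Q H\le\KL(\Q\,\|\,\post)+\log\E_{\post}e^H$ to $H=\sum_a\log w_a(\xi_a)$ gives
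\begin{equation}\label{eq:subadd}
\sum_a\KL(\Q_a\,\|\,\Pi_a)\le2\Gamma\eps .
\end{equation}

If $\psi_a$ vanishes on $Z$, then $\xi_a$ is independent of $F_Z$ under $\P$. Hence $\xi_a\sim\mathcal N(0,1)$ under $\Q^\theta$. As $\KL(\mathcal N(0,1)\,\|\,\Pi_a)\ge t_a^2/2$, part (b) follows from \eqref{eq:subadd}.

For (a), let $\pi_a$ be the $\pi$-probability that $(\psi_a)_Z\ne0$. Disjointness gives $\sum_a\pi_a\le\int|Z|\,d\pi$. Changing the sign of $\psi_a$ if necessary, assume $t_a\ge0$. Then $\Q(\xi_a<-\rho)\ge(1-\pi_a)\bar\Phi(\rho)$, whereas
\[
\post(\xi_a<-\rho)=\bar\Phi\Big(\frac{\rho+t_a}{\sqrt{1-\tau_a^2}}\Big)\le\bar\Phi\big(\rho+t_a+\rho\tau_a^2/2\big)\le\bar\Phi(\rho)\,e^{-\rho t_a-\rho^2\tau_a^2/2}.
\]
Here we used $\bar\Phi(\rho+x)\le e^{-\rho x}\bar\Phi(\rho)$ for $x\ge0$. Subtracting,
\[
\pi_a\ge1-e^{-\rho t_a-\rho^2\tau_a^2/2}-\TV(\Q_a,\Pi_a)/\bar\Phi(\rho).
\]
By \eqref{eq:subadd} and the inequalities of Pinsker and Cauchy--Schwarz, $\sum_a\TV(\Q_a,\Pi_a)\le\sqrt{\Gamma N\eps}$. Summing over $a$ completes the proof. \qed

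\subsection{Proof of Theorem~\ref{thm:matern}}\label{app:matern}

We apply Theorems~\ref{thm:upper} and~\ref{thm:lower} using piecewise polynomial interpolation and bump functions, which are standard tools of average-case approximation \citep{ritter2000}.

\paragraph{A multiscale decomposition.}
For $j\ge0$, partition $[0,1]^d$ into $2^{jd}$ dyadic cubes of side $2^{-j}$, and let $\Delta_j(x)$ be the cube containing $x$. Let $\bar\nu:=\lfloor\nu\rfloor+1$. In each cube $\Delta$, place a scaled copy $G_\Delta$ of a fixed interior tensor grid with $\bar\nu^d$ points. Let $\chi_{\Delta,z}$, $z\in G_\Delta$, be the tensor Lagrange polynomials, which are bounded by $C$ on $\Delta$. For $x\in\Delta$, define elements of $\Hk$ by
\[
I_\Delta(x):=\sum_{z\in G_\Delta}\chi_{\Delta,z}(x)k(\cdot,z),\qquad e_\Delta(x):=k(\cdot,x)-I_\Delta(x)\in M(G_\Delta\cup\{x\}).
\]
Interpolation reproduces polynomials of degree less than $\bar\nu$. On a cube of side $h$, it therefore approximates $x\mapsto e^{\mathrm i\omega^\top x}$ with error at most $C\min\{1,(h|\omega|)^{\bar\nu}\}$. By Assumption~\ref{ass}(a),
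\begin{equation}\label{eq:interp}
\|e_\Delta(x)\|^2\le C\int\min\{1,(h|\omega|)^{2\bar\nu}\}\,|\omega|^{-2\nu-d}d\omega\le Ch^{2\nu}.
\end{equation}
Taking all grids of level $j$ as $Z$ in Lemma~\ref{lem:subsets}(a) gives $\deff(\lambda)\le C(2^{jd}+n2^{-2j\nu}/\lambda)$. Optimizing over $j$,
\begin{equation}\label{eq:deff}
\deff(\lambda)\le C(n/\lambda)^{d/(2\nu+d)},\qquad0<\lambda\le1 .
\end{equation}

Let $j_0$ and $J$ be the largest integers with $2^{j_0d}\le(nL)^{d/(2\nu+d)}$ and $2^{Jd}\le n$. Then $j_0\le J$, as $L\le n^{2\nu/d}$. If $\Delta'$ is the parent of $\Delta$, then $I_{\Delta'}$ is a tensor polynomial that is reproduced by interpolation on $G_\Delta$. Hence $I_\Delta(x)-I_{\Delta'}(x)=\sum_{z\in G_\Delta}\chi_{\Delta,z}(x)e_{\Delta'}(z)$. Telescoping, with $\Delta_j=\Delta_j(x)$,
\begin{equation}\label{eq:telescope}
k(\cdot,x)=I_{\Delta_{j_0}}(x)+\sum_{j=j_0+1}^J\ \sum_{z\in G_{\Delta_j}}\chi_{\Delta_j,z}(x)\,e_{\Delta_{j-1}}(z)+e_{\Delta_J}(x).
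\end{equation}

\paragraph{Proof of (a).}
Let $Z_0$ be the union of the grids of level $j_0$. Put $x=x_i$ in \eqref{eq:telescope}, multiply by $\alpha_i$, and sum over $i$. This writes $\hat f$ as an element of $M(Z_0)$ plus the pieces
\[
h_{\Delta,z}:=\Big(\sum_{i:\,x_i\in\Delta}\alpha_i\chi_{\Delta,z}(x_i)\Big)e_{\Delta'}(z),\qquad h_i:=\alpha_i\,e_{\Delta_J(x_i)}(x_i),
\]
where $\Delta$ has a level $j\in\{j_0+1,\dots,J\}$. There are at most $Cn$ pieces, and each involves at most $s=\bar\nu^d+1$ points.

The vector $\alpha$ has covariance $(K+I)^{-2}\preceq I$. Its mean is $\alpha^0=(f_0)_X-\E\hat f_X$, so $|\alpha^0|^2\le C2^{j_0d}$ by Assumption~\ref{ass}(c). Let $n_\Delta$ be the number of inputs in $\Delta$. By \eqref{eq:interp} and the Cauchy--Schwarz inequality, the pieces of level $j$ satisfy
\[
\E\sum_{\Delta,z}\|h_{\Delta,z}\|\le C2^{-j\nu}\Big(\sum_\Delta\sqrt{n_\Delta}+\sqrt n\,|\alpha^0|\Big)\le C\sqrt n\,2^{j(d/2-\nu)} .
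\]
Likewise $\E\sum_i\|h_i\|\le Cn2^{-J\nu}\le C\sqrt n\,2^{J(d/2-\nu)}$. Combine Markov's inequality, Theorem~\ref{thm:upper} and \eqref{eq:deff}. With probability at least $1-\delta/2$,
\[
\mmix(\eps)\le C\Big(L+(nL)^{d/(2\nu+d)}+\sqrt{nL}\sum_{j=j_0}^J2^{j(d/2-\nu)}\Big).
\]
The restrictions on $L$ give $L\le(nL)^{d/(2\nu+d)}\le m_*$. The last term is at most $Cm_*$ if $\nu\ne d/2$, as the geometric sum is dominated by $j=j_0$ for $\nu>d/2$ and by $j=J$ for $\nu<d/2$. If $\nu=d/2$, the sum has at most $C\log n$ terms, each equal to one.

\paragraph{Test functions.}
Let $h=2^{-j}$ satisfy
\begin{equation}\label{eq:range}
C_0n^{d/(2\nu+d)}\le h^{-d}\le n
\end{equation}
for a sufficiently large constant $C_0$. By Assumption~\ref{ass}(b), at least $n/2$ inputs have at most $2\Lambda n(4h)^d$ inputs within sup-distance $4h$. At most $n/4$ inputs lie in level-$j$ cubes that contain fewer than $nh^d/4$ inputs. Among the at least $n/4$ inputs that belong to the first group but not the second, greedily choose centers at mutual sup-distance greater than $4h$. Each choice excludes at most $2\Lambda n(4h)^d$ candidates, so the number of centers has order $h^{-d}$.

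Fix a smooth $\psi:\R^d\to[0,1]$ that equals one on $[-1,1]^d$ and is supported in $(-2,2)^d$. For each center $z_a$, let $\tilde\psi_a:=\psi((\cdot-z_a)/h)$ and $\psi_a:=\tilde\psi_a/\|\tilde\psi_a\|$. The supports are disjoint, so $\|\sum_aw_a\tilde\psi_a\|_{H^l}^2\le Ch^{d-2l}|w|^2$ for $l=0$ and $l=\lceil\nu+d/2\rceil$. H\"older's inequality in the Fourier domain extends this to $l=\nu+d/2$. Fourier scaling also gives $\|\tilde\psi_a\|^2\ge ch^{-2\nu}$. Hence
\[
\Big\|\sum_aw_a\psi_a\Big\|^2\le\Gamma|w|^2,\qquad|(\psi_a)_X|^2\asymp nh^{2\nu+d},
\]
with a constant $\Gamma$. In particular $|(\psi_a)_X|\le1$ when $C_0$ is large.

The vectors $v_a:=(\psi_a)_X/|(\psi_a)_X|$ are orthonormal, so $\sum_av_a^\top K(K+I)^{-1}v_a\le\deff(1)$. Discard the at most $2\deff(1)$ indices whose term exceeds $\frac12$. By \eqref{eq:deff} and \eqref{eq:range}, there remain $N\asymp h^{-d}$ indices, each with $v_a^\top(K+I)^{-1}v_a\ge\frac12$. For these,
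\begin{equation}\label{eq:tau}
\tau_a^2\ge\tfrac12|(\psi_a)_X|^2\ge cnh^{2\nu+d}.
\end{equation}
Moreover, $t_a=(\psi_a)_X^\top(K+I)^{-1}y$ is Gaussian with standard deviation $|(K+I)^{-1}(\psi_a)_X|\ge\frac12|(\psi_a)_X|$. Whatever its mean, $|t_a|\le\frac\delta{16}|(\psi_a)_X|$ has probability at most $\delta/8$. By Markov's inequality, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:t}
t_a^2\ge cnh^{2\nu+d}\quad\text{for at least $N/2$ indices }a .
\end{equation}

\paragraph{Proof of (b).}
Apply Theorem~\ref{thm:lower}(a) with $\rho^2=c_1L$, for a small constant $c_1\le\frac12$. Since $1/\bar\Phi(\rho)\le Ce^{\rho^2}=C(n/\eps)^{c_1}$, the subtracted term is at most $Cn^{c_1}\sqrt N$.

If $\nu\ge d/2$, take $h=2^{-j_0}$. It satisfies \eqref{eq:range} for large $n$, because $L\ge\log n$. Then $N\asymp m_*$, and \eqref{eq:tau} gives $\rho^2\tau_a^2\ge c$. Thus $\mmix(\eps)\ge cN-Cn^{c_1}\sqrt N$. This is at least $cm_*$ for large $n$ if $2c_1<d/(2\nu+d)$.

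If $\nu<d/2$, take $h=2^{-J}$, so that $N\asymp n$. On the event \eqref{eq:t}, half of the indices have $\rho|t_a|\ge c\sqrt L\,n^{-\nu/d}$, where $\sqrt L\,n^{-\nu/d}\le1$. Thus $\mmix(\eps)\ge cn^{1-\nu/d}\sqrt L-Cn^{1/2+c_1}$. This is at least $cm_*$ for large $n$ if $c_1<\frac12-\nu/d$.

\paragraph{Proof of (c).}
For a large constant $C_1$, take the smallest dyadic $h$ with $h^{-d}\le\min\{n,(n/(C_1\eps))^{d/(2\nu)}\}$. It satisfies \eqref{eq:range} for large $n$, and $nh^{2\nu}\ge C_1\eps$. Suppose that \eqref{eq:t} holds and that an SVGP with $|Z|\le N/4$ has divergence at most $\eps$. At least $N/4$ of the functions in \eqref{eq:t} vanish on $Z$. Theorem~\ref{thm:lower}(b) then gives $4\Gamma\eps\ge cnh^{2\nu}\ge cC_1\eps$, which is false for large $C_1$. Hence $\mone(\eps)>N/4\ge ch^{-d}$.

The exceptional events in (a), (b) and (c) have total probability at most $\delta$. \qed

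\subsection{Proof of Theorem~\ref{thm:likelihood}}\label{app:likelihood}

Use the cubes and levels $j_0\le J$ of Appendix~\ref{app:matern}, and let $B$ be the union of the grids of level $j_0$. Add a level $J+1$ in which each observation forms its own cell, with one basis function $\chi=1$. This level has $n\le2^{(J+1)d}$ cells. Let $\Delta(i,j)$ be the cell of level $j$ that contains observation $i$. By \eqref{eq:telescope},
\[
F(x_i)=U_i+\sum_{j=j_0+1}^{J+1}\sum_z\chi_{\Delta(i,j),z}(x_i)\,\zeta_{\Delta(i,j),z},
\]
where $U_i$ is a function of $F_B$. Each $\zeta_{\Delta,z}$ of level $j$ is a linear combination of at most $\bar\nu^d+1$ values of $F$. By \eqref{eq:interp}, its prior standard deviation is at most $C_22^{-j\nu}$.

Clip each such variable at $C_2\rho2^{-j\nu}$. Let $\tilde F_{ij}$ be the resulting sum up to level $j$, with $\tilde F_{ij_0}=U_i$, and put $\tilde F_i:=\tilde F_{i,J+1}$. Summing geometric series and using \eqref{eq:tail},
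\begin{equation}\label{eq:clipped}
|\tilde F_{ij}-U_i|\le C\rho2^{-j_0\nu},\qquad\E(\tilde F_i-F(x_i))^2\le Ce^{-\rho^2/2}.
\end{equation}

Consider the modified model $F\sim\P$, $y_i\sim p(\cdot\mid\tilde F_i)$. Let $\tilde\E$ denote expectation in this model and $\Q^y$ its posterior. Let $\tilde p$ and $p$ be the laws of $y$ in the modified and original models. Taylor's theorem gives $\KL(p(\cdot\mid t)\,\|\,p(\cdot\mid t'))\le\Lambda(t-t')^2/2$. The chain rule for the joint laws of $(F,y)$ then yields
\begin{equation}\label{eq:chain}
\KL(\tilde p\,\|\,p)+\tilde\E\,\KL(\Q^y\,\|\,\post)\le Cne^{-\rho^2/2}\le\delta^2\eps/16,
\end{equation}
provided that $\rho^2=C_3L$ with $C_3$ large enough.

Up to a constant, the log-density of $\Q^y$ with respect to $\P$ is $\sum_i\ell_{y_i}(U_i)+\sum_\Delta\phi_\Delta$, where for a cell of level $j>j_0$,
\[
\phi_\Delta:=\sum_{i\in\Delta}\big(\ell_{y_i}(\tilde F_{ij})-\ell_{y_i}(\tilde F_{i,j-1})\big).
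\]
This term depends on $F_B$ and on at most $C(j-j_0)$ further values of $F$. By \eqref{eq:clipped} and $|\ell_{y_i}''|\le\Lambda$,
\[
|\phi_\Delta|\le b_\Delta:=C\rho2^{-j\nu}\Big(\sum_z\Big|\sum_{i\in\Delta}\ell_{y_i}'(U_i)\chi_{\Delta,z}(x_i)\Big|+n_\Delta\,\rho2^{-j_0\nu}\Big).
\]
For fixed $y$ this bound is a function of $F_B$, so Lemma~\ref{lem:selection} applies to $\Q^y$.

Replacing $U_i$ by $\tilde F_i$ changes the inner sum by at most $Cn_\Delta\rho2^{-j_0\nu}$. Given $F$, the variables $\ell'_{y_i}(\tilde F_i)$ are independent and centered in the modified model, with variance at most $\Lambda$. Since $n\rho^2\le C2^{j_0(2\nu+d)}$, the cells of level $j$ satisfy
\[
\tilde\E\sum_\Delta b_\Delta\le C\rho2^{-j\nu}\big(\sqrt{n2^{jd}}+n\rho2^{-j_0\nu}\big)\le C2^{j_0d}\,2^{-(j-j_0)(\nu-d/2)} .
\]
As $\nu>d/2$, these bounds remain summable after multiplication by $j-j_0$. The random set $Z$ of Lemma~\ref{lem:selection} therefore has $\tilde\E|Z|\le C2^{j_0d}$.

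By Markov's inequality and \eqref{eq:chain}, outside a set of $y$ of $\tilde p$-probability $3\delta/4$, we have both $\KL(\Q^y\,\|\,\post)\le\eps/2$ and $\tilde\E[\,|Z|\mid y\,]\le C2^{j_0d}$. Pinsker's inequality and \eqref{eq:chain} give $\TV(\tilde p,p)\le\delta/4$, so this set has $p$-probability at most $\delta$. Finally, $\Q^y$ has a bounded density with respect to $\P$, and Lemma~\ref{lem:gaussian} with $\eta=\eps/2$ completes the proof. \qed

\end{document}
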